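# The Price of the Unbiased Temperature in Temporal-Difference Value Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft Q-Learning has a temperature at which its update is exactly unbiased. Unbiased Soft Q-Learning (UQL; Liang et al., 2021) estimates this unknown temperature from an ensemble, and its authors suggest that a better approximation could give a better algorithm. We determine how much room there is in synchronous tabular learning, with rewards in $[0,1]$, effective horizon $H$, $d$ actions and $T$ sweeps. Risk means the worst entrywise mean squared error over finite MDPs of any size. Tables start at zero, and our upper bounds use a rescaled linear step size.

With the exact temperature supplied by an oracle, one table has risk $\Theta(H^3/T)$ once $T\ge H^2\log d$. In contrast, every estimator given $N\ge H^2\log d$ samples per state–action pair has risk $\Omega(H^4\log d/N)$. UQL with $K\le T$ members and no temperature correction attains this bound at $N=KT$ once $T\ge H^4\log d$. In that range, UQL is minimax optimal up to a constant, and $\Theta(H\log d)$ members are necessary and sufficient to match the oracle.

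That lower bound uses exponentially many states. We also construct two-action MDPs of size polynomial in $H,K,T$ on which the extra horizon factor persists up to logarithms. This holds for every temperature rule that reads the current ensemble at the next state, and for all non-increasing step sizes.

## 1 Introduction

Temporal-Difference methods fit a value estimate to targets built from that same estimate. In Q-Learning (Watkins & Dayan, 1992) the target is a maximum of noisy values, so it is too large on average. Double Q-Learning (van Hasselt, 2010), Maxmin Q-Learning (Lan et al., 2020) and Soft Q-Learning (Fox et al., 2016) change the target to counter this effect.

Fox et al. (2016) observed that some state-dependent temperature makes the soft update exactly unbiased, and described an oracle that supplies it. Fox (2019) gave a closed form for two actions. Liang et al. (2021) replaced the oracle with an equation over an ensemble of $K$ value functions, and gave an asymptotic convergence theorem for the resulting algorithm, UQL. They left open what unbiased estimation contributes to learning, and proposed better approximations of the unbiased target as future work. Their "mean" baseline later became MeanQ (Liang et al., 2022).

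The closest quantitative work is by Li et al. (2024). For $\varepsilon\le1$, they show that plain Q-Learning needs $\tilde\Theta(H^4/\varepsilon^2)$ samples per pair. They attribute the gap from the tabular minimax rate $\tilde\Theta(H^3/\varepsilon^2)$ (Azar et al., 2013) to overestimation. Their lower bound and its federated extension (Salgia & Chi, 2024) concern the hard maximum with constant or rescaled linear step sizes, so they leave room for a well-chosen temperature. Variance reduction removes the extra factor (Wainwright, 2019), but changes the form of the update. It is also known that a maximum of means has no general unbiased estimator (Blumenthal & Cohen, 1968; van Hasselt, 2013), which by itself gives no rate.

This paper makes the following contributions, in the setting of Section 2.

- The oracle temperature has risk $\Theta(H^3/T)$ for $T\ge H^2\log d$ (Theorem 3.1).
- UQL with no correction has risk $O(H^4\log d/(KT))$ for $T\ge H^4\log d$ and $K\le T$, with no further logarithms and no dependence on the number of states (Theorem 4.1).
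- In this range, no estimator using the same samples improves on UQL's risk by more than a constant factor (Theorem 5.1). The price of not knowing the temperature is therefore a factor $\Theta(H\log d)$.
- With two actions and non-increasing step sizes, every rule that computes temperatures from the current ensemble at the next state pays the factor $H$, up to logarithms, already on MDPs of polynomial size (Theorem 6.1).

## 2 Preliminaries

We consider MDPs with a finite state set $S$, $d\ge2$ actions, random rewards in $[0,1]$, and discount $\gamma$ with $H=1/(1-\gamma)\ge2$. We write $z=(s,a)$, and $Q^*,V^*$ for the optimal values. The letters $c,C$ and all asymptotic notation hide only positive absolute constants.

For a prior policy $\pi_0$ with full support, the mellowmax (Asadi & Littman, 2017) at temperature $w$ is
$$M_w(x)=w\log\sum_a\pi_0(a|s)e^{x_a/w}.$$
It extends continuously to $M_0(x)=\max_ax_a$ and $M_\infty(x)=\sum_a\pi_0(a|s)x_a$.

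An ensemble consists of tables $Q^1,\dots,Q^K$, all starting at zero, with average $\bar Q$. In sweep $t=1,\dots,T$, each member draws its own fresh reward and next state $(r_t^i(z),s_t^i(z))$ for every $z$, and sets
$$Q_t^i(z)=(1-\alpha_t)Q_{t-1}^i(z)+\alpha_t\big(r_t^i(z)+\gamma V_{t-1}^i(s_t^i(z))\big).\tag{1}$$
All draws are independent. The output is $\bar Q_T$. We compare three choices of $V$.

**Oracle.** Here $K=1$ and $V_t(s)=M_w(Q_t(s,\cdot))$, where $w=w_t(s)$ is the smallest solution in $[0,\infty]$ of
$$\mathbb E\,M_w(Q_t(s,\cdot))=\max_a\mathbb E\,Q_t(s,a).\tag{2}$$
A solution exists by continuity and Jensen's inequality. It is deterministic but depends on the MDP.

**UQL.** Here $V_t^i(s)=M_{w/\kappa}(Q_t^i(s,\cdot))$, where $\kappa>0$ is the correction constant and $w$ is the smallest solution of
$$\frac1K\sum_iM_w(Q_t^i(s,\cdot))=\max_a\bar Q_t(s,a).\tag{3}$$

**Mean target.** Here $V_t^i(s)=\max_a\bar Q_t(s,a)$.

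For $K=1$ the last two are plain Q-Learning. In all cases the tables stay in $[0,H]$. Outside Section 6 we use the step size
$$\alpha_t=\frac{2H}{4H+t}.\tag{4}$$
The *risk* of an estimator $\hat Q$ is the supremum of $\max_z\mathbb E(\hat Q(z)-Q^*(z))^2$ over all finite MDPs with the given $d$ and $H$.

## 3 What Unbiased Updates Would Gain

We first bound the variance for every temperature schedule fixed in advance. The oracle is one such schedule, and it also removes the bias.

**Theorem 3.1.** *Run (1) with $K=1$, step size (4), and mellowmax targets at any deterministic temperatures $w_t(s)\in[0,\infty]$. For every $z$,*
$$\operatorname{Var}Q_T(z)\le\frac{24H^3}{T}+\frac{128H^5\log d}{T^2}.$$
*With the oracle temperatures, also $(\mathbb EQ_T(z)-Q^*(z))^2\le4H^3/T$. For $T\ge H^2\log d$, the oracle's risk is $\Theta(H^3/T)$.*

*Proof.* See Appendix A.2 for the upper bounds and Appendix B.1 for the lower bound. ∎

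The schedule $w\equiv0$ is plain Q-Learning. So for $T\ge H^2\log d$, Q-Learning already has variance $O(H^3/T)$, and its extra horizon factor is entirely bias.

## 4 Value Estimation with a Finite Ensemble

**Theorem 4.1.** *Use step size (4), and let $\|\cdot\|_2$ denote the root mean square.*

*(a) With the mean target, for every $z$ and with $\Lambda=H\log d$,*
$$\|\bar Q_T(z)-Q^*(z)\|_2\le C\left(\sqrt{\frac{H^3\Lambda}{KT}}+\frac{H^3}{T^2}\right).\tag{5}$$
*For $\delta\in(0,1)$ and $\Lambda=H\log d+\log(|S|d/\delta)$, the right side of (5) bounds $\max_z|\bar Q_T(z)-Q^*(z)|$ with probability at least $1-\delta$.*

*(b) UQL with $\kappa=1$ satisfies (5), with $\Lambda=H\log d$, after adding $CH^4\log d/(T\sqrt K)$ to the right side.*

*Proof.* See Appendices A.3 and A.4. ∎

For $K=1$, compare the guarantee of Li et al. (2024, Theorem 2), which requires $\varepsilon\le1$ and
$$T\ge CH^4\varepsilon^{-2}\log^4T\,\log(|S|dT/\delta).$$
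For step size (4), part (a) covers all $\varepsilon\le H$ and removes the logarithms in $T$. It also multiplies $\log|S|$ by $H^3$ instead of $H^4$.

## 5 Limits of Learning in Large State Space MDPs

The next bound places no restriction on how the samples are used. It therefore covers other ways of estimating the temperature, as well as replay, target networks and model-based methods.

**Theorem 5.1.** *Every estimator given $N$ independent samples of each state–action pair has risk at least*
$$2^{-17}\min\{H^2,\ H^4\log d/N\}.$$
*The bound holds on MDPs with $O(d^{H/2})$ states.*

*Proof.* See Appendix B.1. ∎

The construction is elementary. It places the self-loop states of Azar et al. (2013) at the leaves of a search tree like that of Kearns et al. (2002). The familiar factor $\log|S|$ then appears at a single entry and has size $H\log d$. What makes the bound useful is that Theorem 4.1 matches it and the oracle beats it.

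**Corollary 5.2.** *Use step size (4), and let $T\ge H^4\log d$ and $1\le K\le T$. UQL with $\kappa=1$ has risk $\Theta(H^4\log d/(KT))$, which is optimal up to a constant among all estimators with $KT$ samples per pair. Moreover,*
$$\frac{\text{risk of UQL after }T\text{ sweeps}}{\text{risk of the oracle after }T\text{ sweeps}}=\Theta\!\left(\frac{H\log d}{K}\right).$$
*For the mean target, the same statements hold as soon as $T\ge H^2\log d$ and $K\le T$.*

*Proof.* In these ranges the first term of (5) dominates the other terms in Theorem 4.1. The minimum in Theorem 5.1, with $N=KT$, is its second argument. Now compare with Theorem 3.1. ∎

Thus $\Theta(H\log d)$ members are necessary and sufficient to match the oracle's risk up to a constant. At an equal total number of samples, the oracle stays ahead by $\Theta(H\log d)$.

## 6 Limits of Learning in Polynomial-Size MDPs

When $|S|$ is polynomial, model-based methods achieve the cubic rate up to logarithms (Azar et al., 2013). One might hope that a better temperature rule does too.

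Call a choice of targets a *local soft rule* if $V_t^i(s)$ is a measurable function of $i,t,s$ and the $K\times d$ block $(Q_t^j(s,a))_{j,a}$, and
$$\min_aQ_t^i(s,a)\le V_t^i(s)\le\max_aQ_t^i(s,a).$$
The function may depend on $S,H,K,T$ and the step sizes, but not on the unknown reward and transition laws. It need not be continuous or monotone. The class includes UQL with any $\kappa$ and any prior, the softmax variant tested by Liang et al. (2021), and rules that give each member its own temperature.

**Theorem 6.1.** *Let $d=2$ and $H\ge8$. For all $K,T\ge1$, every local soft rule, and all deterministic step sizes $1\ge\alpha_1\ge\dots\ge\alpha_T>0$, there are an MDP with $O(H^3K^2T^2)$ states and a pair $z$ such that (1) satisfies*
$$\mathbb E(\bar Q_T(z)-Q^*(z))^2\ge\frac{c}{\log^2(HKT)}\min\left\{H^2,\ \frac{H^4}{KT}\right\}.$$

*Proof.* See Appendix B.2. ∎

The idea is that values travel $H$ steps within $T$ sweeps only when the step size is at least of order $H/T$. At such step sizes, each entry remembers about $T/H$ samples. We choose two distributions of action gaps that cannot be distinguished from so few samples, using the moment-matching method of Lepski et al. (1999) and Cai & Low (2011). Wide layers make it unlikely that any state with a gap is consulted twice, so the rule cannot gather more evidence over time.

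## 7 Discussion and Future Work

In the ranges above, exact unbiasedness is worth a factor $H\log d$ in worst-case sample complexity, and estimating the temperature costs that factor back. A better approximation of the unbiased target can improve UQL's risk only by a constant. These worst-case tabular statements leave room for gains on particular environments, including those reported on Atari.

Several questions remain. We do not know whether the thresholds $T\ge H^2\log d$ for the oracle and $T\ge H^4\log d$ for UQL are needed. Theorem 5.1 fixes the number of samples per pair, so it does not address adaptive exploration. Theorem 6.1 does not cover replay, shared samples, or temperatures that depend on the history of the tables.

## Appendix A: Error of Soft Updates

We first bound how much noise can accumulate through repeated maximization, without a union bound over states. We then apply this bound to a single table, to the mean target, and to the disagreement between UQL members.

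Mellowmax is convex. At each $x$ it has a subgradient $\pi$ that is a probability vector and satisfies $M_w(x)\le\pi\cdot x$. This is the Gibbs policy for $0<w<\infty$, a greedy policy for $w=0$, and $\pi_0$ for $w=\infty$. Convexity of the square gives
$$(r+\gamma v)^2\le H+\gamma v^2\qquad(0\le r\le1).\tag{6}$$

Let $\mathcal F_t$ be generated by the first $t$ sweeps, and let $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. For the step size (4), with $\alpha_0=1/2$, put
$$k_t=\frac{\alpha_t}{\alpha_{t-1}}=1-\frac{\alpha_t}{2H},\qquad \rho_t=1-\frac{\alpha_t}{H}\le k_t^2,\qquad \Pi_t=\prod_{u=1}^t\rho_u\le4\alpha_t^2.$$

### A.1 Accumulation of Noise

**Lemma A.1.** *Let $\theta_t>0$ be deterministic and non-decreasing, with $\alpha_t\theta_t$ non-increasing. Let $I$ be a fixed nonempty set of members. Suppose bounded adapted tables satisfy $G_0\le0$ and*
$$G_t(z)\le(1-\alpha_t)G_{t-1}(z)+\alpha_t\Big(X_t(z)+Z_t(z)+\frac\gamma{|I|}\sum_{i\in I}\max_aG_{t-1}(s_t^i(z),a)\Big),$$
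*where*
$$\mathbb E_{t-1}e^{2\alpha_t\theta_tX_t(z)}\le1,\qquad \mathbb Ee^{4H\theta_tZ_t(z)}\le d^{4H}.$$
*Then $\mathbb Ee^{\theta_tG_t(z)}\le d^{4H}$ for all $t,z$. In particular,*
$$\mathbb EG_t(z)\le\frac{4H\log d}{\theta_t},\qquad\|G_t(z)_+\|_2\le\frac{6H\log d}{\theta_t}.$$

*Proof.* Put $B=d^{4H}$ and use induction on $t$. Define
$$U_1=G_{t-1}(z)+\frac{\alpha_t}{1-\alpha_t}X_t(z),\qquad U_2=\frac1{|I|}\sum_{i\in I}\max_aG_{t-1}(s_t^i(z),a).$$
Since $\theta_{t-1}\alpha_t/(1-\alpha_t)\le2\alpha_t\theta_t$, conditioning on $\mathcal F_{t-1}$ and Jensen's inequality give $\mathbb Ee^{\theta_{t-1}U_1}\le B$. Each $s_t^i(z)$ is independent of $\mathcal F_{t-1}$. Applying Jensen's inequality over $i$ and bounding a maximum of exponentials by their sum gives $\mathbb Ee^{\theta_{t-1}U_2}\le dB$.

The hypothesis reads
$$\theta_tG_t(z)\le b_1\theta_{t-1}U_1+b_2\theta_{t-1}U_2+b_3\cdot4H\theta_tZ_t(z),$$
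with $b_1=(1-\alpha_t)\theta_t/\theta_{t-1}$, $b_2=\alpha_t\gamma\theta_t/\theta_{t-1}$ and $b_3=\alpha_t/(4H)$. Because $\theta_t/\theta_{t-1}\le1/k_t$, we have $b_1+b_2\le\rho_t/k_t\le k_t$. Because $\gamma\le k_t$, we also have $b_2\le\alpha_t$. Hence $b_1+b_2+b_3\le1-\alpha_t/(4H)$, and Hölder's inequality gives
$$\mathbb Ee^{\theta_tG_t(z)}\le B^{1-\alpha_t/(4H)}d^{\alpha_t}=B.$$
The last two claims follow from Jensen's inequality and from $\Pr(\theta_tG_t(z)>\log B+x)\le e^{-x}$. ∎

We take $Z=0$ unless stated otherwise.

### A.2 Upper Bounds in Theorem 3.1

We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). If $f$ is a square-integrable function of independent inputs, and $\tilde f_j$ is its value after resampling input $j$, then $\operatorname{Var}f\le\sum_j\mathbb E(f-\tilde f_j)_+^2$.

Fix $z_0$ and let $f=Q_T(z_0)$. Define the TD error and its conditional second moment by
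$$D_t(z)=r_t(z)+\gamma V_{t-1}(s_t(z))-Q_{t-1}(z),\qquad v_t(z)=\mathbb E_{t-1}D_t(z)^2.$$
Let $\pi_t(\cdot|s)$ be the subgradient above at $Q_t(s,\cdot)$, and define nonnegative matrices by
$$(A_tx)(z)=(1-\alpha_t)x(z)+\alpha_t\gamma\sum_a\pi_{t-1}(a|s_t(z))\,x(s_t(z),a).$$
Let $g_t$ be row $z_0$ of $A_T\cdots A_{t+1}$. Its entries sum to $\prod_{u=t+1}^T\rho_u\le\alpha_T/\alpha_t$. Write
$$\mathcal S[X]=\sum_{t,z}\alpha_tg_t(z)X_t(z).$$
This equals $G_T(z_0)$ for the recursion $G_t=A_tG_{t-1}+\alpha_tX_t$ with $G_0=0$. In particular, $\mathcal S[1]\le H$.

**Resampling.** Resample the draw at $(t,z)$ and mark the new run with tildes. The temperatures do not change, so convexity gives $Q_u-\tilde Q_u\le A_u(Q_{u-1}-\tilde Q_{u-1})$ for $u>t$. Thus
$$f-\tilde f\le\alpha_tg_t(z)\big(D_t(z)-\tilde D_t(z)\big).$$
Given the original run, $\tilde D_t(z)^2$ has mean $v_t(z)$. Since $\alpha_tg_t(z)\le\alpha_T$, Efron–Stein yields
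$$\operatorname{Var}f\le2\alpha_T\,\mathbb E\,\mathcal S[D^2+v].\tag{7}$$

**Realized TD errors.** This step is a pathwise form of the total-variance argument of Azar et al. (2013). Entrywise,
$$Q_t^2=(1-\alpha_t)Q_{t-1}^2+\alpha_t(Q_{t-1}+D_t)^2-\alpha_t(1-\alpha_t)D_t^2.$$
Use (6), the bound $V_{t-1}(s)^2\le\sum_a\pi_{t-1}(a|s)Q_{t-1}(s,a)^2$, and $\alpha_t\le1/2$. They give
$$Q_t^2\le A_t(Q_{t-1}^2)+\alpha_t(H-D_t^2/2).$$
Iterating gives $0\le f^2\le H^2-\mathcal S[D^2]/2$. So $\mathcal S[D^2]\le2H^2$ on every sample path.

**Conditional moments.** Put $X_t=v_t-2D_t^2$. Since $|D_t|\le H$ and $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_{t-1}e^{X_t/(2H^2)}\le1$. Lemma A.1 with $\theta_t=1/(4H^2\alpha_t)$ gives $\mathbb E\mathcal S[X]\le16\alpha_TH^3\log d$. As $D^2+v=3D^2+X$, inequality (7) becomes
$$\operatorname{Var}f\le12\alpha_TH^2+32\alpha_T^2H^3\log d.$$
The variance bound follows from $\alpha_T\le2H/T$.

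**Bias.** Under (2), $\mathbb EQ_t=(1-\alpha_t)\mathbb EQ_{t-1}+\alpha_t\mathcal B[\mathbb EQ_{t-1}]$, where $\mathcal B$ is the Bellman optimality operator. Therefore $\|\mathbb EQ_T-Q^*\|_\infty\le H\Pi_T\le4H\alpha_T^2$. The square of this bound is at most $2H^2\alpha_T\le4H^3/T$. ∎

### A.3 Proof of Theorem 4.1(a)

Write $Q_t^\circ$ for the ensemble average under the mean target. For either value of $\Lambda$, set
$$\lambda_t=\frac1H\min\Big\{\frac14,\sqrt{\frac{\alpha_t\Lambda}K}\Big\},\qquad\theta_t=\frac{K\lambda_t}{8\alpha_t}.$$
Then $k_t\lambda_{t-1}\le\lambda_t\le\lambda_{t-1}$, so $\theta_t$ is admissible in Lemma A.1. For $\sigma=\pm1$ define
$$G_t=\sigma(Q_t^\circ-Q^*)-\lambda_t\big(2H^2-(Q^*)^2\big)-H\Pi_t.$$
Then $G_0\le0$, and at every state
$$\sigma\big(\max_aQ_t^\circ(s,a)-V^*(s)\big)\le\max_aG_t(s,a)+\lambda_t\big(2H^2-V^*(s)^2\big)+H\Pi_t.\tag{8}$$
For $\sigma=1$ this holds because $q-\lambda_tq^2$ increases on $[0,H]$. For $\sigma=-1$, evaluate at an optimal action.

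Fix $t,z$. Abbreviate $q=Q^*(z)$, $\lambda=\lambda_{t-1}$ and $\xi^i=r_t^i+\gamma V^*(s_t^i)-q$. Substitute (8) into the update and use
$$(\lambda-\lambda_t)(2H^2-q^2)\le\alpha_t\lambda H.$$
The terms containing $\Pi$ cancel. We obtain the recursion of Lemma A.1, with $I$ the whole ensemble and a noise term that is the average over $i$ of
$$\sigma\xi^i+\lambda\big(q^2-H-\gamma V^*(s_t^i)^2\big)\le(\sigma-2\lambda q)\xi^i-\lambda(\xi^i)^2=:X^i.$$
The last inequality is (6).

Put $x=\lambda(\sigma-2\lambda q)\xi^i/4$. Then $\mathbb E_{t-1}x=0$, $|x|\le3/32$ and $\lambda X^i/4\le x-x^2$. Since $e^{x-x^2}\le1+x$ in this range, $\mathbb E_{t-1}e^{\lambda X^i/4}\le1$. By independence, $X_t=K^{-1}\sum_iX^i$ satisfies $\mathbb E_{t-1}e^{K\lambda X_t/4}\le1$. As $2\alpha_t\theta_t\le K\lambda/4$, Lemma A.1 applies.

Let $E=H\sqrt{\alpha_T\Lambda/K}$. If $\lambda_T=1/(4H)$, then $E\ge H/4$ and the claim is trivial. Otherwise $\lambda_TH^2=E$ and $\Lambda/\theta_T=8E$, and
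$$|Q_T^\circ(z)-Q^*(z)|\le2E+4H\alpha_T^2+\max_\sigma G_T(z).$$
The root mean square bound of Lemma A.1 gives (5). For the uniform bound, Markov's inequality and a union bound give $\max_{z,\sigma}G_T(z)\le5\Lambda/\theta_T$ with probability at least $1-\delta$. ∎

### A.4 Proof of Theorem 4.1(b)

Members draw different next states, so (3) matches the mean target only in conditional expectation. We bound the resulting extra noise. Put $e_t^i(s)=V_t^i(s)-\max_a\bar Q_t(s,a)$. By (3), $\sum_ie_t^i(s)=0$.

**Disagreement.** Fix $i\ne j$ and $u>0$. The members share a temperature, so $V_t^i(s)-V_t^j(s)\le\max_a(Q_t^i-Q_t^j)(s,a)$. The variable
$$\zeta_t=\big(r_t^i+\gamma V_{t-1}^j(s_t^i)\big)-\big(r_t^j+\gamma V_{t-1}^j(s_t^j)\big)$$
has conditional mean zero and lies in $[-H,H]$. By Hoeffding's lemma, Lemma A.1 applies with
$$G_t=Q_t^i-Q_t^j-uH^3,\qquad X_t=\zeta_t-uH^2,\qquad\theta_t=u/\alpha_t,\qquad I=\{i\}.$$
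For a given $t$ and $\theta>0$, choosing $u=\theta\alpha_t$ gives
$$\mathbb Ee^{\theta(V_t^i(s)-V_t^j(s))}\le d^{4H+1}e^{\theta^2\alpha_tH^3}.$$
Exchanging $i$ and $j$ covers negative $\theta$. Jensen's inequality over $j$ gives the same bound for $e_t^i(s)$.

Average this bound over $\theta\sim\mathcal N(0,1/(4\alpha_tH^3))$. The result is $\mathbb E\exp\big(e_t^i(s)^2/(8\alpha_tH^3)\big)\le\sqrt2\,d^{4H+1}\le d^{8H}$. By Cauchy–Schwarz,
$$\mathbb E\exp\frac{e_t^i(s)^2}{16\alpha_tH^3}\le d^{4H}.\tag{9}$$

**Comparison.** Run $Q^\circ$ on the same draws, and put $G_t=\sigma(\bar Q_t-Q_t^\circ)$. This satisfies the recursion of Lemma A.1, with $I$ the whole ensemble and
$$X_t(z)+Z_t(z)=\frac{\sigma\gamma}K\sum_ie_{t-1}^i(s_t^i(z)).$$
We choose
$$\mu=\frac1{8H^2\sqrt K},\qquad\theta_t=\frac{K\mu}{2\alpha_t},\qquad Z_t(z)=\frac\mu K\sum_i\sum_{s'}P(s'|z)\,e_{t-1}^i(s')^2,$$
where $P$ is the transition kernel.

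Apply $e^x\le1+x+x^2$, valid for $|x|\le1$, to each member's independent draw, and then use $1+y\le e^y$. The linear terms sum to zero, so $\mathbb E_{t-1}e^{K\mu X_t}\le1$. Also
$$4H\theta_t\mu=\frac1{32\alpha_tH^3}\le\frac1{16\alpha_{t-1}H^3},$$
so (9) and Jensen's inequality give $\mathbb Ee^{4H\theta_tZ_t}\le d^{4H}$. Lemma A.1, for both signs, now yields
$$\|\bar Q_T(z)-Q_T^\circ(z)\|_2\le\frac{12H\log d}{\theta_T}\le\frac{384H^4\log d}{T\sqrt K}.$$
Combine this with part (a). ∎

## Appendix B: Lower Bounds

### B.1 Proof of Theorem 5.1 and the Lower Bound in Theorem 3.1

A start state $s_0$ leads to the root of a deterministic $d$-ary tree of depth $n\le H/2$, with $m=d^n$ leaves. All these moves pay zero. At leaf $j$, action 1 pays 1, moves to a zero-reward absorbing sink with probability $p_j$, and otherwise stays. The other actions pay zero and move to the sink. Thus
$$Q^*(s_0,a)=\gamma^{n+1}\max_j\frac H{1+\gamma Hp_j}.$$

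In the null MDP every $p_j$ equals $1/H$. Alternative $j$ lowers only $p_j$, to $(1-\tau)/H$, where
$$\tau^2=\min\Big\{1,\frac{H\log(m+1)}{2N}\Big\}.$$
This raises $Q^*(s_0,a)$ by at least $\gamma^{n+2}H\tau/4\ge H\tau/32$.

Under the null, the $m$ likelihood ratios are independent with mean one. Each has variance $(1+\tau^2/(H-1))^N-1\le m$. Their average therefore has variance at most one. So the null and the uniform mixture of alternatives are within total variation distance $1/2$.

On one of these MDPs, any estimator must then err by at least $H\tau/64$ with probability at least $1/4$. Its risk is at least $2^{-14}H^2\tau^2$. Taking $n=\lfloor H/2\rfloor\ge H/4$ proves Theorem 5.1.

For Theorem 3.1, take $n=0$ and $N=T$. At the leaf, action 1 always has a maximal table entry, and the sink's entries stay zero. Hence (2) gives $w=0$ at both states, whatever $p_1$ is. No transition enters $s_0$. On this family the oracle is therefore plain Q-Learning, and the bound just proved gives it risk at least $2^{-16}\min\{H^2,H^3/T\}$. ∎

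### B.2 Proof of Theorem 6.1

We start with an explicit version of the moment-matching argument.

**Lemma B.1.** *For each integer $L\ge1$ there are laws $\nu_+,\nu_-$ on $[-1,1]$ with $\mathbb E_{\nu_+}|u|-\mathbb E_{\nu_-}|u|\ge1/(4\pi L)$ and the following property. Let $0<\eta\le p\le1/2$. Given $u$, draw at most $n$ independent Bernoulli variables $B_j$ with means $p+\sigma_j\eta u$, for fixed signs $\sigma_j$. If $n\eta^2/(p(1-p))\le L/4$, their joint laws under $u\sim\nu_+$ and $u\sim\nu_-$ are within total variation distance $e^{-L}$.*

*Proof.* Let $F(\phi)=\sum_{|j|<L}(1-|j|/L)e^{\mathrm ij\phi}\ge0$ be the Fejér kernel. Let $\nu_\pm$ be the law of $\sin\phi$ when $\phi$ has density $F(2\phi)(1\mp\cos4L\phi)/(2\pi)$ on $[0,2\pi]$. All frequencies of $F(2\phi)\cos4L\phi$ have size at least $2L+2$. So both densities integrate to one, and $\nu_\pm$ have equal moments through order $2L+1$.

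The Fourier series of $|\sin\phi|$ and Jensen's inequality give
$$\mathbb E_{\nu_+}|u|-\mathbb E_{\nu_-}|u|=\frac4\pi\sum_{|j|<L}\frac{1-|j|/L}{4(2L+j)^2-1}\ge\frac1{4\pi L}.$$

Relative to $u=0$, the likelihood ratio is $\prod_j(1+u\epsilon_j)$, where $\epsilon_j=\sigma_j\eta(B_j-p)/(p(1-p))$. Under $u=0$ these variables are independent and centered, with variance $v=\eta^2/(p(1-p))$. Their distinct products are orthogonal. The squared $L^2$ distance between the two mixture likelihood ratios is therefore at most
$$4\sum_{k\ge2L+2}\binom nkv^k\le4\sum_{k\ge2L+2}(e/8)^k\le e^{-2L}.$$
Cauchy–Schwarz finishes the proof. ∎

**The MDPs.** Set
$$R=HKT,\quad L=\lceil10\log R\rceil,\quad\ell=\lfloor H/8\rfloor\ge\frac H{16},\quad p=\frac1H,\quad\eta=\min\Big\{\frac1H,\frac1{48\sqrt{KT}}\Big\}.$$
Let $W=\lceil C_0R^2\rceil$ for a sufficiently large absolute constant $C_0$. The states are as follows.

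- A corridor $c_0\to\dots\to c_{\ell-1}\to x_1$ has deterministic moves and zero rewards under both actions.
- For $h\le\ell$, either action at the *hub* $x_h$ pays zero and moves to a uniformly chosen one of the $W$ *forks* of layer $h$.
- Each fork has a parameter $u\in[-1,1]$. Its two actions move to a sink with probabilities $p+\eta u$ and $p-\eta u$, and otherwise to $x_{h+1}$. Both pay a uniform reward on $[0,1]$, independent of the move.
- The sink and $x_{\ell+1}$ are absorbing, with rewards 0 and 1 respectively.

There are $O(HR^2)$ states. Under hypothesis $\pm$, draw all fork parameters independently from $\nu_\pm$.

**Step 1: the values are separated.** Let $\mu_h$ be the average of $|u|$ in layer $h$. Then $V^*(x_{\ell+1})=H$ and
$$V^*(x_h)=\gamma/2+\gamma^2(1-p+\eta\mu_h)V^*(x_{h+1}),\qquad Q^*(c_0,a)=\gamma^\ell V^*(x_1).$$
Since $1-p=\gamma$ and $\gamma^{4\ell}\ge1/2$, the value $Q^*(c_0,a)$ is at least $H/2$. Its derivative in each $\mu_h$ is at least $\eta H/2$.

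If $T<\ell$, the output at $c_0$ is still zero and the theorem follows. Assume from now on that $T\ge\ell$.

By Hoeffding's inequality and the choice of $C_0$, under each hypothesis all $\mu_h$ are within $1/(16\pi L)$ of their mean with probability at least $7/8$. On these two events, the possible values of $Q^*(c_0,a)$ are separated by at least
$$\ell\cdot\frac{\eta H}2\cdot\frac1{8\pi L}\ge\Delta:=\frac{\eta H^2}{256\pi L}.$$

**Step 2: sweeps with small steps barely reach the output.** Put $\alpha_*=\ell/(8T)$. If $\ell<L$, let $t_0=T$. Otherwise let $t_0$ be the last sweep with $\alpha_t\ge\alpha_*$, or zero if there is none. Let $\mathcal H_h$ be the history of the block at $x_h$ through sweep $t_0$.

At a corridor state, each member's two entries coincide, so a local soft rule must return that entry. Unrolling the corridor writes $Q_T^i(c_0,a)$ as a sum over $T\ge t_1>\dots>t_\ell\ge1$. Each term is $V_{t_\ell-1}^i(x_1)$ times a deterministic weight in $[0,\alpha_{t_1}\cdots\alpha_{t_\ell}]$.

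If $\ell\ge L$, the terms with $t_\ell>t_0$ contribute at most
$$H\frac{(T\alpha_*)^\ell}{\ell!}\le H(e/8)^\ell\le He^{-L}\le\frac\Delta4.$$
The last step uses $\eta H\ge1/R$ and $R\ge8$. If $\ell<L$, there are no such terms. In both cases $\bar Q_T(c_0,a)$ is within $\Delta/4$ of a fixed function of $\mathcal H_1$.

**Step 3: one look at a fork reveals almost nothing.** Condition on $\mathcal H_{h+1}$, which is independent of the parameters and draws in layer $h$. The targets at $x_{h+1}$ through sweep $t_0$ are now fixed numbers in $[0,H]$, and the sink's target is zero. Consider the block of one fork at one time $t\le t_0$. Each of its $2K$ entries is a fixed weighted sum of that entry's sampled targets.

Let $n_0=\lceil L/\alpha_*\rceil$, and delete from each sum all but the last $n_0$ terms. If anything is deleted, then $n_0<T$. This forces $\ell\ge L$, so all step sizes through $t_0$ are at least $\alpha_*$. Each entry therefore changes by at most $H(1-\alpha_*)^{n_0}\le He^{-L}$.

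Given $u$ and all the fork's draws except its $2K$ newest rewards, the entries are independent and uniform on intervals of length $\alpha_t\ge\alpha_*$. The deletion only shifts these intervals. Its cost in total variation is thus at most
$$2KHe^{-L}/\alpha_*\le256KTe^{-L}.$$

The shortened block depends on $u$ only through at most $n=2Kn_0\le288KTL/H$ Bernoulli variables. By the choice of $\eta$, we have $n\eta^2/(p(1-p))\le L/4$. Apply Lemma B.1 and add the deletion cost under each hypothesis. The two laws of the original block are within $513KTe^{-L}$ in total variation.

**Step 4: the hub histories are nearly the same.** The hub $x_h$ draws at most $2KT$ forks. These draws are independent of the forks' tables, and some fork is repeated with probability at most $2K^2T^2/W$.

Given $\mathcal H_{h+1}$ and distinct draws, $\mathcal H_h$ is a fixed function of at most $2KT$ independent blocks of the kind in Step 3. So each layer increases the total variation distance between the two hypotheses by at most
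$$2K^2T^2/W+1026K^2T^2e^{-L}.$$
The history $\mathcal H_{\ell+1}$ is deterministic. Summing over layers, the two laws of $\mathcal H_1$ are within $R^2/W+1026R^{-8}\le1/4$.

**Conclusion.** Test the hypotheses by comparing the function from Step 2 with the midpoint of the gap from Step 1. By Step 4, the two error probabilities sum to at least $3/4$. Remove the two exceptional events of Step 1, each of probability at most $1/8$. Under one hypothesis, that function then misses $Q^*(c_0,a)$ by at least $\Delta/2$ with probability at least $1/4$.

The same holds for some fixed choice of fork parameters. On that MDP, Step 2 gives
$$\mathbb E\big(\bar Q_T(c_0,a)-Q^*(c_0,a)\big)^2\ge\frac{\Delta^2}{64}\ge\frac c{\log^2(HKT)}\min\Big\{H^2,\frac{H^4}{KT}\Big\}.\qquad∎$$
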